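# Decoding the Positions in CountSketch: The Exponents 2, 5/4 and 1

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sketches that compress an $n\times d$ matrix $A$ by multiplying it with a very sparse matrix $S$, with the goal of approximating the Hessian $A^\top A$ spectrally. A random CountSketch needs $\Theta(d^2)$ rows for this task. Li, Lin, Liu, Vakilian and Woodruff reduced the size to nearly linear in $d$ by learning the positions of the non-zero entries, assuming that the rows of large leverage score are few and can be predicted.

We determine what is possible without any prediction, when $S$ is oblivious and the approximation may be computed from $SA$ in any way. For a small constant accuracy, a constant failure probability and $n\ge d^8$, the optimal number of rows of a sketch with at most $s$ non-zero entries per column, all equal to $\pm1$, is $\Theta(d^2)$ for $s=1$, $\widetilde\Theta(d^{5/4})$ for $s=2$, and $\widetilde\Theta(d)$ for $s\ge3$. The upper bounds hold for every input and use a polynomial-time decoder that finds the heavy rows from the sketch itself. The lower bounds hold for all decoders. Two arbitrary real entries per column still require $\widetilde\Omega(d^{10/9})$ rows, so three is exactly the sparsity at which nearly linear size becomes possible.

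## 1 Introduction

Learning-based sketching, introduced in [IVY19], replaces a random sketching matrix by one that is fitted to past inputs. The work of [LLL+23] extended the fitting from the values of the non-zero entries of a CountSketch to their positions. One of its main applications is second-order optimization, where $SA$ is used to approximate the Hessian $A^\top A$.

The case for learning the positions comes from the birthday paradox. Suppose that $A$ has only $d$ non-zero rows and that they are linearly independent. A random CountSketch with $o(d^2)$ buckets adds two of them together, and the lost direction cannot be recovered. An algorithm that knows the important rows in advance can give each of them a private bucket. In this way [LLL+23, Theorem 6.1] obtains nearly linear size, provided that an oracle supplies a small set containing all rows of large leverage score.

It is natural to ask how much this advance knowledge is worth. Could we do without it by writing each row into two or three buckets? The known lower bounds suggest that we cannot. For every fixed column sparsity, an oblivious subspace embedding with small enough constant distortion and failure probability needs $\Omega(d^2)$ rows [NN14, LL22]. These bounds, however, concern one estimate, namely $(SA)^\top SA$. An optimization algorithm can use any good estimate of the Hessian.

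**The Sketch-and-Decode Paradigm.** An *$\epsilon$-spectral sketch* with $M$ rows consists of a random matrix $S\in\mathbb R^{M\times n}$ and a decoder that maps $(S,SA)$ to a matrix $H$. For every fixed $A\in\mathbb R^{n\times d}$, we require that with probability at least $2/3$,

$$(1-\epsilon)A^\top A\preceq H\preceq(1+\epsilon)A^\top A. \tag{1.1}$$

The sketch is *$s$-sparse* if every column of $S$ has at most $s$ non-zero entries. It is a *sign sketch* if these entries are $\pm1$. A stack of $s$ CountSketch matrices is an $s$-sparse sign sketch. The distribution of $S$ does not depend on $A$, and the decoder has no other access to $A$.

**Our Results.** We find the optimal size of a sign sketch at every sparsity. The notation $\widetilde\Theta$ and $\widetilde\Omega$ hides powers of $\log d$.

**Theorem 1.1.** *Fix $0<\epsilon\le10^{-3}$ and let $n\ge d^8$. The least number of rows of an $s$-sparse $\epsilon$-spectral sign sketch is*

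$$\Theta(d^2)\ \text{ for } s=1,\qquad \widetilde\Theta(d^{5/4})\ \text{ for } s=2,\qquad \widetilde\Theta(d)\ \text{ for } s\ge3 .$$

*If arbitrary real entries are allowed, the answers for $s=1$ and $s\ge3$ are unchanged, and $s=2$ requires $\widetilde\Omega(d^{10/9})$ rows.*

The case $s=1$ is essentially known [MM13, NN13], and we include it for completeness. Our contributions are the matching bounds for $s=2$ and the exact threshold at $s=3$. The upper bounds are in Section 4 and the lower bounds are in Section 5.

At constant accuracy, three CountSketches therefore match the size of a CountSketch with perfectly learned positions, up to logarithmic factors. They need no training data and no assumption on the leverage scores.

With two CountSketches, the choice of positions matters even though it is made without seeing data. Two *independent* CountSketches of equal size need $\widetilde\Omega(d^{3/2})$ rows under every decoder (Theorem 5.1). To reach $d^{5/4}$, we restrict the two positions in each column to the edges of a sparse bipartite graph. The exponent balances two requirements: the graph needs about $d^2$ edges, and the important rows must not occupy three sides of any of its four-cycles.

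Our bounds are tight in the exponent of $d$ only. The powers of $\log d$ and $1/\epsilon$ in the upper bounds are large, and we do not match the dependence of [LLL+23] on $\epsilon$ or on the failure probability. For two real entries per column, we only place the exponent in $[10/9,5/4]$.

**Additional Related Work.** CountSketch was shown to be a subspace embedding in [CW13], by an analysis that separates heavy rows from light rows. Its behavior on light rows was studied further in [BDN15]. For the estimate $(SA)^\top SA$, [Hei26] proves the conjecture of [NN13] that $O(d/\epsilon^2)$ rows and sparsity $O(\log(d)/\epsilon)$ suffice. If only a constant lower bound on the singular values is required, then $O(d)$ rows and sparsity $O(\sqrt{\log d})$ suffice [BBG+26]. Under structural assumptions on $S$, constant sparsity does not suffice at that size [HRT26, BBG+26].

Several of our tools come from sparse recovery. Price [Pri11] uses constant column sparsity to estimate a vector on a *given* set of coordinates. Related peeling methods appear in [GM11, FN25], and the forest formed by two hash functions is familiar from cuckoo hashing [PR04]. Heavy rows of a matrix are recovered from linear sketches in [KLM+14, MRWZ20, MO24], using at least logarithmically many hash tables. Reading a row support from the column space of the measurements is the idea behind subspace methods for joint sparse recovery [FB96]. Our count of four-cycles is the Cauchy–Schwarz argument of [KST54].

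## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $B^\dagger$ for the pseudo-inverse. For a set $X$ of row indices, $B_X$ is $B$ with all other rows set to zero. Similarly, $B_{-a}$ is $B$ with row $a$ set to zero. Rows are treated as column vectors. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Leverage Scores.** Let the columns of $U$ be an orthonormal basis of $\mathrm{col}(A)$, and let $u_i$ be the rows of $U$. The leverage score of row $i$ is $\tau_i=\|u_i\|^2$. The scores sum to at most $d$.

**CountSketch.** A CountSketch with $m$ buckets has columns $\sigma_ie_{h(i)}\in\mathbb R^m$, with independent uniform signs $\sigma_i$ and positions $h(i)$.

**Lemma 2.1** ([MM13, NN13]). *For a CountSketch $S$ with $\lceil Cd^2/\epsilon^2\rceil$ rows, the matrix $H=(SA)^\top SA$ satisfies (1.1) with probability at least $0.99$. Pairwise independent positions and four-wise independent signs suffice.*

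**Matrix Concentration.** We use the matrix Bernstein inequality.

**Lemma 2.2** ([Tro15, Theorem 6.1.1]). *Let $X_j$ be independent mean-zero $d_1\times d_2$ matrices with $\|X_j\|\le R$. Suppose that $\|\sum_j\mathbb EX_jX_j^\top\|$ and $\|\sum_j\mathbb EX_j^\top X_j\|$ are at most $v$. Then $X=\sum_jX_j$ satisfies*

$$\mathbb E\|X\|\le\sqrt{2v\log(d_1+d_2)}+\tfrac R3\log(d_1+d_2),\qquad \Pr[\|X\|\ge t]\le(d_1+d_2)\exp\Big(\frac{-t^2/2}{v+Rt/3}\Big).$$

**Forests.** The incidence matrix $B^F$ of a graph $F$ has one column $e_a+e_b$ for each edge $(a,b)$.

**Lemma 2.3.** *Let $F$ be a forest with at most $t$ edges in each component. Then $\|B^F\|\le\sqrt{2t}$, and $\|(B^F)_{-a}\,x\|\ge\|x\|/t$ for every vertex $a$ and every $x$.*

*Proof.* It suffices to treat one tree. The first bound follows from the Frobenius norm. For the second, root the tree at $a$, or at any vertex if $a$ is not in it. The value of $x$ on an edge is an alternating sum of the values of $B^Fx$ at the vertices below that edge. Hence there is a left inverse of size at most $t\times t$, with entries in $\{0,\pm1\}$, that does not read the root. ∎

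## 3 Description of Our Approach

Let $s\in\{2,3\}$ and $\epsilon\in(0,1/2)$. For a large constant $C_0$, set

$$\kappa=C_0\log^2\frac{2d}\epsilon,\qquad \nu=\frac{\epsilon^2}{\kappa^3},\qquad \theta=\frac\nu{\kappa^6},\qquad \omega=\frac{\theta^2}{\kappa^{12}},\qquad K=\frac d\omega .$$

Let $m=\lceil K^{5/4}/\omega\rceil$ if $s=2$, and $m=\lceil K/\omega\rceil$ if $s=3$.

**The Sketch.** Let $S_0$ be the CountSketch of Lemma 2.1 for accuracy $\epsilon/3$. It has $N=O(d^2/\epsilon^2)$ rows. Take $s$ disjoint tables of $m$ buckets each. For every $i\in[N]$, independently choose one sign $\sigma_i$ and a uniform bucket $h_r(i)$ in each table $r$. Let $S_r$ have columns $\sigma_ie_{h_r(i)}$. The sketch is the stack of $S_1S_0,\dots,S_sS_0$, and each block has one entry $\pm1$ per column.

We call $(h_1(i),h_2(i))$ the *edge* of row $i$. The purpose of $S_0$ is to ensure that at most $N$ of the $m^2$ pairs of buckets are edges.

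**Stage 1: Finding the Positions.** A heavy row makes its buckets correlated. The decoder detects this correlation in an off-diagonal entry of the projection onto the column space of the sketch.

**Stage 2: Recovering the Values.** The detected edges form a forest of small trees. The decoder solves for the rows on these edges and treats the remaining buckets as an ordinary sketch. This imitates the private buckets of [LLL+23] after the sketch has been taken.

> **Algorithm 1: Decoding $s$ CountSketches**
>
> **Input:** $Y_r=S_rS_0A$ and $h_r$, for $r=1,\dots,s$.
>
> 1. For $r=2,\dots,s$, let $\Pi^{(r)}$ be the orthogonal projection onto the column space of $\left[\begin{smallmatrix}Y_1\\Y_r\end{smallmatrix}\right]$.
> 2. Let $F$ be the set of edges of those $i\in[N]$ for which $\Pi^{(r)}_{h_1(i),h_r(i)}\ge\theta$ for all $r=2,\dots,s$.
> 3. Let $Y=\left[\begin{smallmatrix}Y_1\\Y_2\end{smallmatrix}\right]$, and let $O$ be the set of buckets of tables 1 and 2 that $F$ does not touch.
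> 4. **Return** $H=\widetilde A^\top\widetilde A$, where $\widetilde A=\left[\begin{smallmatrix}(B^F)^\dagger Y\\ Y_O/\sqrt2\end{smallmatrix}\right]$.

**Where the Exponents Come From.** Ignore logarithms and $\epsilon$, so that there are about $d$ heavy rows. With three tables, about $d$ triples of buckets look correlated. The expected number of light rows that land on such a triple is about $N\cdot d/m^3=d^3/m^3$, so $m\approx d$ suffices.

With two tables, some light rows do pass the test. They are harmless unless they close a cycle. The heavy rows form about $d^3/m^2$ paths of length three, and each path is closed with probability about $N/m^2$. The product is $d^5/m^4$, which gives $m\approx d^{5/4}$.

## 4 Sketch Decoding: Two and Three CountSketches

**Theorem 4.1.** *For every $A\in\mathbb R^{n\times d}$ and $\epsilon\in(0,1/2)$, the output of Algorithm 1 satisfies (1.1) with probability at least $0.9$. The sketch has $d^{5/4}\epsilon^{-9}\,\mathrm{polylog}(d/\epsilon)$ rows for $s=2$ and $d\,\epsilon^{-8}\,\mathrm{polylog}(d/\epsilon)$ rows for $s=3$. Decoding takes $\mathrm{poly}(d/\epsilon)$ arithmetic operations.*

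An update to one entry of $A$ costs $O(1)$ operations, and the hash functions occupy $O(d^2/\epsilon^2)$ words. For constant $\epsilon$, the case $s=3$ is thus a turnstile streaming algorithm with constant update time that stores $d^2\,\mathrm{polylog}(d)$ numbers.

**Setup.** Condition on the success of $S_0$. The set $F$ depends only on the column space of $S_0A$, and given $F$, the matrix $\widetilde A$ is linear in $Y$. We may therefore replace $S_0A$ by an orthonormal basis $U$ of its column space. It remains to show that $\|H-I\|\le\epsilon/3$.

Put $\ell=\lceil2\log m\rceil$ and $\eta=\kappa\sqrt\omega=\theta/\kappa^5$. Since $\ell=O(\log(2d/\epsilon)+\log C_0)$, we can choose $C_0$ so that $\kappa\ge C\ell^2$ for every constant $C$ below. We will use the inequalities

$$K/m\le\omega,\qquad d/m\le\omega^2,\qquad N\le K^2 .$$

Call a row of $U$ *heavy* if $\tau_i>\nu$, *medium* if $\omega<\tau_i\le\nu$, and *light* otherwise. Let $\mathcal I$ be the set of heavy and medium rows, so $|\mathcal I|\le K$. Let $V=U_{[N]\setminus\mathcal I}$.

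The next three lemmas are stated for tables 1 and 2. They apply equally to tables 1 and 3. Write

$$\bar S=\left[\begin{smallmatrix}S_1\\S_2\end{smallmatrix}\right],\qquad Y=\bar SU,\qquad Z=\bar SV,\qquad \Pi=\Pi^{(2)},$$

and let $T$ be the set of buckets touched by the rows in $\mathcal I$. The proofs of the lemmas are deferred to Appendix A.

**Lemma 4.2.** *With probability at least $0.99$, the following event $\mathcal E$ holds.*

1. *The edges of the rows in $\mathcal I$ are distinct and form a forest with at most $\ell$ edges in each component.*
2. *$\|(S_rV)^\top S_rV-V^\top V\|\le\eta$ for $r=1,2$. Also $\|Z_T\|\le\eta$, and every row of $Z$ has norm at most $\eta$.*
3. *For every bucket $a$, we have $\kappa^{-1}I\preceq Y_{-a}^\top Y_{-a}\preceq Y^\top Y\preceq\kappa I$.*

Part 3 says that the sketch is a crude embedding. The key point is that this is enough for the test in Step 2 to accept every heavy row.

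**Lemma 4.3.** *The probability that $\mathcal E$ holds and some heavy row $i$ has $\Pi_{h_1(i),h_2(i)}<\theta$ is at most $0.01$.*

The decoder uses the same randomness in both stages. To handle this dependence, we confine the accepted pairs to a graph that does not depend on where the light rows are hashed.

**Lemma 4.4.** *There is a graph $\mathcal G$ on $T$, of maximum degree at most $\Delta=4/\theta^2$, that is determined by $U$ and by the positions and signs of the rows in $\mathcal I$, with the following property. On $\mathcal E$, every pair $(a,b)$ with $a$ in table 1, $b$ in table 2 and $\Pi_{ab}\ge\theta$ belongs to $\mathcal G$.*

For $s=2$, call a light row *spurious* if its edge lies in $\mathcal G$ and is not the edge of a row in $\mathcal I$. For $s=3$, call a light row $i$ spurious if its edge lies in $\mathcal G$ and $(h_1(i),h_3(i))$ lies in the corresponding graph for tables 1 and 3. A *spurious edge* is the edge of a spurious row.

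Let $D$ be the set of medium rows whose edge shares a bucket with the edge of another row in $\mathcal I$ or with a spurious edge.

**Lemma 4.5.** *The probability that $\mathcal E$ holds and one of the following fails is at most $0.01$.*

1. *The edges of $\mathcal I$ and the spurious edges together form a forest with at most $3\ell$ edges in each component.*
2. *$\|U_D\|^2\le C\ell\nu$.*

*Proof of Theorem 4.1.* With probability at least $0.9$, the matrix $S_0$ succeeds and the conclusions of all the lemmas hold for the pairs of tables in use. Then $F$ contains the edge of every heavy row. Every edge of $F$ lies in $\mathcal G$, and it is either an edge of $\mathcal I$ or a spurious edge. Hence $F$ is a forest on $T$ with at most $3\ell$ edges in each component.

Let $R$ be the matrix for which Step 4 reads $\widetilde A=RY$. Its two blocks read disjoint sets of buckets, so Lemma 2.3 gives $\|R\|\le3\ell$.

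Split $\mathcal I\setminus D$ into the set $\mathcal I_1$ of rows whose edge is in $F$ and the remaining set $\mathcal I_2$. Write $Y=Y'+E$, where

$$Y'=\bar SU_{\mathcal I_1}+\bar SU_{\mathcal I_2}+(Z-Z_T),\qquad E=\bar SU_D+Z_T .$$

A row in $\mathcal I_2$ is medium and is not in $D$. Its buckets are therefore touched neither by $F$ nor by another row in $\mathcal I$. It follows that, apart from zero rows, $RY'$ consists of:

- one row $\pm u_i$ for each $i\in\mathcal I_1$;
- two rows $\pm u_i/\sqrt2$ for each $i\in\mathcal I_2$;
- the rows of $(Z-Z_T)/\sqrt2$.

Thus

$$(RY')^\top RY'=U_{\mathcal I}^\top U_{\mathcal I}-U_D^\top U_D+\tfrac12\big(Z^\top Z-Z_T^\top Z_T\big).$$

Since $U_{\mathcal I}^\top U_{\mathcal I}+V^\top V=I$, this matrix is within $C\ell\nu+2\eta$ of $I$ in operator norm. Moreover,

$$\|RE\|\le3\ell\big(\sqrt{2\ell}\,\|U_D\|+\eta\big)\le C\ell^2\sqrt\nu\le\epsilon/\sqrt\kappa .$$

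Together these bounds give $\|H-I\|\le C\epsilon/\sqrt\kappa\le\epsilon/3$. The row counts follow from $\omega=\epsilon^4/\kappa^{30}$. All matrices used by the decoder have size $\mathrm{poly}(d/\epsilon)$. ∎

## 5 Lower Bounds: One and Two Non-Zero Entries

**Theorem 5.1.** *Let $\epsilon\le10^{-3}$, let $d$ be sufficiently large, and let $n\ge d^8$. Every $\epsilon$-spectral sketch has $M\ge d$ rows. Moreover:*

1. *if it is $1$-sparse, then $M\ge cd^2$;*
2. *if it is a $2$-sparse sign sketch, then $M\ge d^{5/4}/\log^4d$;*
3. *if it is $2$-sparse with real entries, then $M\ge d^{10/9}/\log^4d$;*
4. *if it is a stack of two independent, fully random CountSketches of equal size, then $M\ge d^{3/2}/\log^7d$.*

Theorem 1.1 follows from Lemma 2.1 and Theorems 4.1 and 5.1.

By setting the other input rows to zero, we may take $n=d^8$. We use input distributions that do not depend on $S$, so we may fix $S$ and the random choices of the decoder. Let $\mu$ be the uniform measure on $[n]$. We call $\mu(X)$ the *mass* of $X$.

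**The Hard Distribution.** For parts 2–4, let $k=\lfloor d/2\rfloor$ and draw $J=(J_1,\dots,J_k)$ independently from $\mu$. These indices are distinct with probability $1-o(1)$, and we also write $J$ for the set they form.

The first $k$ columns of $A$ are $e_{J_1},\dots,e_{J_k}$. Given $J$, the other columns are independent copies of

$$x=te_j+\xi, \tag{5.1}$$

where $j$, $t$ and $\xi$ are independent and distributed as follows:

- $j$ is uniform in $[n]$;
- $t$ has a uniform sign, and $\log|t|$ is uniform on $[-\log(2\sqrt n),0]$;
- $\xi$ has independent centered Gaussian coordinates, of variance $1$ on $J$ and $1/n$ elsewhere.

An approximate Hessian reveals $x_J$ for all of these columns at once. The decoder can therefore afford a failure probability of only $O(1/d)$ per column.

**The Confusion Graph.** Let $P$ be the projection onto the row space of $S$. A *near-dependency led by $i$* is a vector $z\in\mathbb R^n$ with at most four non-zero entries such that

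$$z_i=\|z\|_\infty=1\qquad\text{and}\qquad\|Pz\|\le n^{-1/2}.$$

The graph $\Gamma_J$ on $[n]$ joins distinct $j,j'$ if some near-dependency is led by an element of $J$ and is supported in $J\cup\{j,j'\}$. We call $S$ *confusable* if, with probability $1-o(1)$ over $J$, every vertex cover of $\Gamma_J$ has mass at least $c\log^2(d)/d$. All $o(1)$ terms are uniform in $S$.

**Lemma 5.2.** *If $S$ is confusable, then every decoder satisfies (1.1) with probability $o(1)$ on the hard distribution.*

For a $2$-sparse $S$, assign to each column $j$ an ordered pair $(a(j),b(j))$ of distinct rows of $S$ that contains its support. A *class* is the set of all columns with a given pair. Let $q_0=\log^3(d)/d^2$. The next two lemmas show that large classes cause confusion through parallel edges, and small classes cause it through four-cycles.

**Lemma 5.3.** *If the classes of mass greater than $q_0$ have total mass at least $1/4$, then $S$ is confusable.*

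**Lemma 5.4.** *Let $d\le M\le d^{3/2}$ and $q\le q_0$. Suppose that the classes of mass at most $q$ have total mass at least $3/4$. Put $g=1$ if $S$ has entries in $\{0,\pm1\}$, and $g=\sqrt M$ otherwise. Then $S$ is confusable whenever*

$$gM^4q\log^{12}d\le d^3. \tag{5.2}$$

The three lemmas are proved in Appendix B.

*Proof of Theorem 5.1.* We first prove $M\ge d$ and part 1. Let $W=[e_{J_1},\dots,e_{J_d}]$ for $d$ independent uniform indices, and let $A=WG$, where $G$ is a $d\times d$ standard Gaussian matrix.

If $M<d$, then $SW$ has a unit kernel vector $v$. If $S$ is $1$-sparse and $M<cd^2$, the same holds with probability at least $0.9$ by the birthday bound, since unequal bucket probabilities only make a collision more likely.

Given such a $W$, the sketch $SA$ depends only on $G'=(I-vv^\top)G$. Choose a unit vector $y\in\ker G'$ as a function of $G'$. If the indices are distinct, then $\|Ay\|=|v^\top Gy|$. The variable $v^\top Gy$ is standard Gaussian and independent of $G'$, so $y^\top Hy$ is within a factor $1\pm\epsilon$ of its square with probability at most $\epsilon$. The overall success probability is at most $0.1+\epsilon+o(1)<2/3$.

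For parts 2 and 3, suppose that $M\ge d$ is below the stated bound. Then (5.2) holds with $q=q_0$. One of Lemmas 5.3 and 5.4 applies, and Lemma 5.2 gives a contradiction.

For part 4, suppose that $d\le M<d^{3/2}/\log^7d$. By a Chernoff bound, every class has mass at most $q=8/M^2\le q_0$ with probability $1-o(1)$ over $S$. This $q$ satisfies (5.2) with $g=1$, so Lemmas 5.4 and 5.2 apply. ∎

## A Sketch Decoding: Omitted Proofs

### A.1 Proof of Lemma 4.2

*Part 1.* Count a repeated edge as a cycle of length two. The expected number of cycles of length $2t$ is at most $(K/m)^{2t}$. Hence a cycle exists with probability at most $2\omega^2$.

Two rows share a bucket with probability at most $2/m$. Summing over spanning trees of this relation, the expected number of connected sets of $\ell$ rows is at most

$$\frac{K^\ell}{\ell!}\,\ell^{\ell-2}\Big(\frac2m\Big)^{\ell-1}\le m(2e\omega)^\ell\le\frac1m .$$

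*Part 2.* Condition on the positions and signs of the rows in $\mathcal I$. Fix a table $r$ and a matrix $B$ with $m$ rows and at most $m$ columns. Let $v_j$ be the rows of $V$. Then

$$B^\top S_rV=\sum_j\sigma_j\,(B^\top e_{h_r(j)})\,v_j^\top$$

is a sum of independent mean-zero matrices of norm at most $\|B\|\sqrt\omega$. The two variance terms in Lemma 2.2 are at most $d\|B\|^2/m$ and $\|B\|_F^2/m$. Therefore

$$\|B^\top S_rV\|\le C\ell\big(\|B\|\sqrt\omega+\|B\|_F/\sqrt m\big), \tag{A.1}$$

both in expectation and with probability at least $1-m^{-2}$. The same holds with $V$ replaced by any $V_X$.

Take $B$ to select a single bucket, or all of the at most $K$ buckets of $T$ in table $r$. In both cases the right side of (A.1) is at most $C\ell\sqrt\omega\le\eta/2$. A union bound proves the claims about $Z$.

For the Gram matrix, let $X$ be a uniformly random subset of $[N]$. The columns of $S_r$ are unit vectors, so the diagonal terms cancel and

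$$(S_rV)^\top S_rV-V^\top V=4\,\mathbb E_X\big[(S_rV_X)^\top S_rV_{X^c}\big].$$

By (A.1) with $B=I$, we have $\mathbb E\|S_rV_X\|\le C\ell$. Given $X$, the matrix $B=S_rV_X$ is independent of $S_rV_{X^c}$, and it satisfies $\|B\|_F\le\sqrt d\,\|B\|$. A second use of (A.1) bounds the expected norm of the left side by $C\ell^2\sqrt\omega$. This is at most $\eta/1000$, and Markov's inequality finishes the proof of part 2.

*Part 3.* This follows deterministically from parts 1 and 2. By Lemma 2.3, $\|Y\|\le\sqrt{2\ell}+\|Z\|\le\sqrt{2\ell}+2\le\sqrt\kappa$.

For the lower bound, let $x$ be a unit vector and put $\rho=\|Y_{-a}x\|$. Consider the table that does not contain $a$. On its buckets outside $T$ we have $Y=Z$, so

$$\rho^2\ge\|Vx\|^2-\eta-\eta^2 .$$

On the buckets of $T\setminus\{a\}$, Lemma 2.3 gives $\rho\ge\|U_{\mathcal I}x\|/\ell-\eta$. Hence

$$1=\|Vx\|^2+\|U_{\mathcal I}x\|^2\le\rho^2+2\eta+\ell^2(\rho+\eta)^2 .$$

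Since $\eta\le1/(4\ell)$, this forces $\rho\ge1/(4\ell)\ge\kappa^{-1/2}$. ∎

### A.2 Proof of Lemma 4.3

Fix a heavy row $i$. Write $u=u_i$ and $\tau=\tau_i$, and let $(a,b)$ be its edge. Let $\widehat Y=\bar SU_{-i}$, with rows $\widehat y_{a'}$, and define

$$G=\widehat Y^\top\widehat Y+2uu^\top,\qquad w_1=\sigma_i\widehat y_a,\qquad w_2=\sigma_i\widehat y_b,\qquad w=w_1+w_2 .$$

The matrix $G$ is independent of $(a,b,\sigma_i)$. Rows $a$ and $b$ of $Y$ are $\sigma_i(u+w_1)$ and $\sigma_i(u+w_2)$, so

$$Y^\top Y=G+uw^\top+wu^\top .$$

For every $x$,

$$\|Y_{-a}x\|^2\le2\|\widehat Y_{-a}x\|^2+2(u^\top x)^2\le2x^\top(G-w_1w_1^\top)x,$$

and the same holds for $b$ and $w_2$. Also $\|\widehat Yx\|^2\le2\|Yx\|^2+4(u^\top x)^2$. On $\mathcal E$ we therefore have, for $r=1,2$,

$$\frac1{2\kappa}I\preceq G-w_rw_r^\top\preceq G\preceq8\kappa I. \tag{A.2}$$

**An identity for $\Pi_{ab}$.** Using the inner product $\langle x,y\rangle_G=x^\top G^{-1}y$, put

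$$\alpha=\langle u,u\rangle_G,\qquad\beta_r=\langle w_r,w_r\rangle_G,\qquad\gamma_r=\langle u,w_r\rangle_G,\qquad\gamma_0=\langle w_1,w_2\rangle_G .$$

These six numbers lie in $[-1,1]$, because $G$ dominates $uu^\top$ and each $w_rw_r^\top$. By (A.2),

$$\alpha\ge\frac\tau{8\kappa},\qquad1-\beta_r\ge\frac1{16\kappa^2}. \tag{A.3}$$

We have $\Pi_{ab}=(u+w_1)^\top(Y^\top Y)^{-1}(u+w_2)$. The Woodbury formula gives

$$\Pi_{ab}=\alpha+\gamma_0+\gamma_1+\gamma_2-p_1^\top Q^{-1}p_2,$$

where

$$p_r=\begin{pmatrix}\alpha+\gamma_r\\ \beta_r+\gamma_0+\gamma_1+\gamma_2\end{pmatrix},\qquad Q=\begin{pmatrix}\alpha&1+\gamma_1+\gamma_2\\1+\gamma_1+\gamma_2&\beta_1+\beta_2+2\gamma_0\end{pmatrix}.$$

The number $\delta=-\det Q$ equals $\det(Y^\top Y)/\det G$, so it is positive. It is at most $9$, because the diagonal of $Q$ is non-negative.

The product $\delta\,\Pi_{ab}$ is a fixed polynomial in the six numbers. When $\gamma_0=\gamma_1=\gamma_2=0$, it equals

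$$\alpha\big(1-\alpha(\beta_1+\beta_2)\big)+\alpha^2(\beta_1+\beta_2)-\alpha(\beta_1+\beta_2)+\alpha\beta_1\beta_2=\alpha(1-\beta_1)(1-\beta_2).$$

The polynomial is Lipschitz on $[-1,1]^6$. With $\gamma=\max\{|\gamma_0|,|\gamma_1|,|\gamma_2|\}$, it follows that

$$\delta\,\Pi_{ab}\ge\alpha(1-\beta_1)(1-\beta_2)-C\gamma .$$

If $\gamma\le\tau/\kappa^6$, then (A.3) gives

$$\Pi_{ab}\ge\frac19\Big(\frac\tau{2048\kappa^5}-\frac{C\tau}{\kappa^6}\Big)\ge\frac\tau{\kappa^6}\ge\theta .$$

**Bounding $\gamma$.** Condition on the positions and signs of all other rows. We may assume that $G\succeq I/(2\kappa)$, since otherwise $\mathcal E$ fails. The buckets $a$ and $b$ are independent and uniform, and $\widehat Y^\top\widehat Y\preceq G$. Hence

$$\mathbb E\gamma_1^2,\ \mathbb E\gamma_2^2\le\frac\alpha m\le\frac{2\kappa\tau}m,\qquad\mathbb E\gamma_0^2\le\frac{\|\widehat YG^{-1}\widehat Y^\top\|_F^2}{m^2}\le\frac d{m^2}\le\frac\tau m .$$

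By Markov's inequality, $\gamma>\tau/\kappa^6$ has probability at most $5\kappa^{13}/(m\nu)$. There are at most $d/\nu$ heavy rows, so the total probability is at most $5\kappa^{13}\omega^2/\nu^2\le0.01$. ∎

### A.3 Proof of Lemma 4.4

Let $X=\bar SU_{\mathcal I}$, and define

$$G^\circ=X^\top X+2V^\top V,\qquad\Pi^\circ=X(G^\circ)^\dagger X^\top .$$

Let $\mathcal G$ consist of the pairs $(a,b)$, with $a$ in table 1 and $b$ in table 2, for which $\Pi^\circ_{ab}\ge\theta/2$. This graph does not depend on the positions or signs of the light rows. The matrix $\Pi^\circ$ is supported on $T\times T$. It satisfies $0\preceq\Pi^\circ\preceq I$, so its rows have norm at most one, and the degrees of $\mathcal G$ are at most $4/\theta^2$.

Now assume $\mathcal E$. Since $Y=X+Z$ and $X^\top Z=X^\top Z_T$,

$$\|Y^\top Y-G^\circ\|\le2\sqrt{2\ell}\,\eta+2\eta\le\kappa\eta .$$

We have $Y^\top Y\succeq I/\kappa$ and $\kappa^2\eta\le1/2$. Thus $G^\circ\succeq I/(2\kappa)$, and the inverses of the two matrices differ by at most $2\kappa^3\eta$ in norm. Corresponding rows of $X$ and $Y$ have norm at most $\sqrt\kappa$ and differ by at most $\eta$. For all $a,b$, we conclude that

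$$|\Pi_{ab}-\Pi^\circ_{ab}|\le2\kappa^{3/2}\eta+2\kappa^4\eta\le4\theta/\kappa\le\theta/2 .\qquad∎$$

### A.4 Proof of Lemma 4.5

Given the positions and signs of the rows in $\mathcal I$, the graphs of Lemma 4.4 are fixed, and the buckets of the light rows remain independent and uniform. We only consider outcomes for $\mathcal I$ that satisfy part 1 of Lemma 4.2. A *tree* means a component of that forest. Note that $2\ell\Delta\le1/\omega$.

*Part 1 for $s=3$.* At most $K\Delta^2$ triples of buckets make a row spurious. The expected number of spurious rows is therefore at most

$$\frac{NK\Delta^2}{m^3}\le\frac{K^3}{\omega^2m^3}\le\omega .$$

So with probability at least $1-\omega$ there are none.

*Part 1 for $s=2$.* Put $p=N/m^2$. A given pair of buckets is the edge of some light row with probability at most $p$. Two given distinct pairs both have this property with probability at most $p^2$. Each tree meets at most $2\ell\Delta\le1/\omega$ edges of $\mathcal G$.

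The probability that some tree meets two distinct spurious edges is thus at most

$$\frac{Kp^2}{\omega^2}\le\frac{K^5}{\omega^2m^4}\le\omega^2 .$$

Next, suppose that a spurious edge has both ends in one tree. That tree has at least three edges, because a smaller tree is a complete bipartite graph. The expected number of trees with at least three edges is at most $K^3(2/m)^2$. So this event has probability at most

$$\frac{4K^3}{m^2}\cdot\frac p\omega\le\frac{4K^5}{\omega m^4}\le4\omega^3 .$$

Outside these two events, the spurious edges form a matching between the trees. The resulting graph is a forest with at most $2\ell+1$ edges in each component.

*Part 2.* We use the following consequence of Lemma 2.2. If $W_j$ are independent positive semidefinite matrices of order at most $d$, then

$$\|W_j\|\le2\nu\ \text{ for all } j\quad\text{and}\quad\sum_j\mathbb EW_j\preceq\nu I\qquad\Longrightarrow\qquad\mathbb E\Big\|\sum_jW_j\Big\|\le C\ell\nu. \tag{A.4}$$

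Expose the rows of $\mathcal I$ in order. Whatever the past, a row shares a bucket with an earlier row with probability at most $2K/m\le\nu$. The set of such rows can therefore be coupled to lie inside a set that contains each row independently with probability $\nu$. By (A.4), the sum of $u_iu_i^\top$ over the medium rows in this set has expected norm at most $C\ell\nu$. Reversing the order handles the medium rows that share a bucket with a later row.

For $s=3$ this covers all of $D$ when there are no spurious rows. For $s=2$, it remains to handle the medium rows that form a tree by themselves. Condition on the positions and signs of the rows in $\mathcal I$. For a spurious row $j$, let $W_j$ be the sum of $u_iu_i^\top$ over the at most two such medium rows that its edge touches. For any other light row, let $W_j=0$. These matrices are independent and have norm at most $2\nu$. Since $\Delta\le1/\omega$ and $p\le\omega^2$,

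$$\sum_j\mathbb EW_j\preceq2\Delta p\,I\preceq\nu I .$$

So (A.4) applies again. The three sums together dominate $U_D^\top U_D$, and Markov's inequality completes the proof. ∎

## B Lower Bounds: Omitted Proofs

### B.1 Proof of Lemma 5.2

Fix $J$ with distinct entries such that every vertex cover of $\Gamma_J$ has mass at least $c\log^2(d)/d$. We reveal $J$ to the decoder. For a column $x$ drawn from (5.1), call an estimate of $x_J$ *correct* if it is within distance $1/6$ of $x_J$. Let $\varphi$ be the least probability of an incorrect estimate, over all estimators that see $Sx$.

**Reduction to one column.** With probability $1-o(1)$, all $d-k$ random columns satisfy $\|x_{J^c}\|\le3$. Suppose that this holds and that $H$ satisfies (1.1). For each such column $x$, the matrix $H$ approximates the function

$$y\longmapsto\Big\|x-\sum_{p=1}^ky_pe_{J_p}\Big\|^2=\|x_J-y\|^2+\|x_{J^c}\|^2$$

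within a factor $1\pm\epsilon$, where we identify $\mathbb R^k$ with $\mathbb R^J$. The minimizer $\hat y$ of the approximation satisfies

$$\|\hat y-x_J\|^2\le\frac{2\epsilon}{1-\epsilon}\cdot9\le\frac1{36}.$$

So $H$ yields correct estimates for all $d-k$ columns.

The columns remain independent given their sketches. Hence any rule estimates all of them correctly with probability at most $(1-\varphi)^{d-k}$. It now suffices to show that $\varphi\ge c\log(d)/d$.

**An edge forces errors.** Fix an estimator. Let $f(j,t)$ be its error probability on $te_j+\xi$, and let $f(j)=\mathbb E_tf(j,t)$. Consider an edge $\{j,j'\}$ of $\Gamma_J$ with $j,j'\notin J$, and let $z$ be a near-dependency that defines it.

Put $\tilde z_j=z_j$ if $|z_j|\ge n^{-1/2}$, and $\tilde z_j=n^{-1/2}$ otherwise. Define $\tilde z_{j'}$ in the same way. For $\lambda\in[1/2,1]$, consider

$$x=-\lambda\tilde z_je_j+\xi,\qquad x'=x+\lambda(z-Pz).$$

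Then $Sx=Sx'$ and $\|x_J-x'_J\|\ge\lambda(1-n^{-1/2})>1/3$. The estimator is therefore wrong on at least one of $x$ and $x'$.

We can write $x'=\lambda\tilde z_{j'}e_{j'}+\xi+\zeta$, where

$$\zeta=\lambda\big(z_J+(z_j-\tilde z_j)e_j+(z_{j'}-\tilde z_{j'})e_{j'}-Pz\big).$$

If $\Sigma$ is the covariance of $\xi$, then $\|\Sigma^{-1/2}\zeta\|\le2+2+2+1=7$. The total variation distance between $\xi$ and $\xi+\zeta$ is thus at most $1-c$. It follows that

$$f(j,-\lambda\tilde z_j)+f(j',\lambda\tilde z_{j'})\ge c .$$

Average this inequality over $\lambda$, with $\log\lambda$ uniform on $[-\log2,0]$. The densities of $-\lambda\tilde z_j$ and $\lambda\tilde z_{j'}$ are at most $C\log d$ times the density of $t$. Hence $f(j)+f(j')\ge c_1/\log d$ for an absolute constant $c_1>0$.

This shows that $J\cup\{j:f(j)\ge c_1/(2\log d)\}$ is a vertex cover of $\Gamma_J$. Since $\mu(J)\le d^{-7}$, we get $\mathbb E_jf(j)\ge c\log(d)/d$, as required. ∎

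### B.2 Proof of Lemma 5.3

Partition each class of mass greater than $q_0$ into groups of mass between $q_0$ and $3q_0$. The columns of $S$ in a group lie in a common plane, so any three of them are linearly dependent. For each three-element subset of a group, fix a dependency and choose as its leader an index with the largest coefficient in absolute value. After scaling, this is a near-dependency with $Pz=0$.

Consider a group with $r$ elements. For each element $i$, form the graph of pairs $\{j,j'\}$ such that $i$ leads $\{i,j,j'\}$. On average, these graphs contain one third of the $\binom{r-1}2$ possible pairs. So for at least one sixth of the elements, the graph contains at least one sixth of the pairs. Call these elements *useful*. A vertex covers at most $r-2$ pairs, so a vertex cover of the graph of a useful element has at least $(r-1)/12$ vertices.

The useful elements have mass at least $1/24$. With probability $1-o(1)$, the sample $J$ therefore contains $\Omega(d)$ of them. The expected number of pairs of elements of $J$ that lie in a common group is at most $3q_0d^2=3\log^3d$. Hence, with probability $1-o(1)$, there are $\Omega(d)$ different groups that contain a useful element of $J$.

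A vertex cover of $\Gamma_J$ has mass $\Omega(q_0)$ inside each of these groups. Its total mass is $\Omega(dq_0)=\Omega(\log^3(d)/d)$. ∎

### B.3 Proof of Lemma 5.4

View column $j$ as an edge from a left vertex $a(j)$ to a right vertex $b(j)$. The mass of a vertex is the mass of its edges.

**Regularization.** Since $\sum_j\|Pe_j\|^2\le M$, at least half of the columns satisfy $\|Pe_j\|^2\le2M/n$. Keep those among them whose class has mass at most $q$. They have mass at least $1/4$. Next discard the columns that have an endpoint of mass less than $1/(16M)$, which removes mass at most $1/8$.

By dyadic pigeonholing, there are $\alpha,\beta\ge1/(16M)$ and a set $\Omega$ of remaining columns, with $\mu(\Omega)\ge c/\log^2d$, whose left endpoints have mass in $[\alpha,2\alpha]$ and whose right endpoints have mass in $[\beta,2\beta]$. In particular, $\Omega$ has at most $1/\alpha$ left endpoints and at most $1/\beta$ right endpoints.

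**Counting near-dependent four-cycles.** A *wedge* is an ordered pair $(j,j')\in\Omega^2$ with $b(j)=b(j')$. By Cauchy–Schwarz, the wedges have $\mu^2$-measure at least $\beta\mu(\Omega)^2$.

For each wedge, choose $y=\lambda e_j+\lambda'e_{j'}$ with $\max\{|\lambda|,|\lambda'|\}=1$ such that $Sy$ vanishes in coordinate $b(j)$. Then $Sy\in\mathrm{span}(e_{a(j)},e_{a(j')})$. The *type* of the wedge consists of the pair $(a(j),a(j'))$ and one further label, defined as follows.

- If $S$ has entries in $\{0,\pm1\}$, take $\lambda,\lambda'\in\{0,\pm1\}$. The label is the vector $Sy$, which has at most nine possible values.
- Otherwise, note that $Py=S^\dagger Sy$ has norm at most $3\sqrt{M/n}$ and lies in a plane determined by $(a(j),a(j'))$. Divide this plane into $O(\sqrt M)$ sectors of angle at most $1/(3\sqrt M)$. The label is a sector containing $Py$.

In either case there are at most $Cg/\alpha^2$ types.

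Two wedges of the same type on four distinct indices give a near-dependency. To see this, let $y$ and $y'$ be their vectors. In the first case, $S(y-y')=0$. In the second case, say $\|Py\|\ge\|Py'\|$, and choose $\lambda_0\in[0,1]$ with $\lambda_0\|Py\|=\|Py'\|$. Then $y'-\lambda_0y$ has maximum norm one, and $\|P(y'-\lambda_0y)\|\le n^{-1/2}$.

Let $\mathcal R$ be the set of tuples $(j_1,j_2,j_3,j_4)\in\Omega^4$ of distinct indices that satisfy

$$b(j_1)=b(j_2),\qquad a(j_2)=a(j_3),\qquad b(j_3)=b(j_4),\qquad a(j_4)=a(j_1) \tag{B.1}$$

and support a near-dependency led by $j_1$.

By Cauchy–Schwarz, the tuples for which $(j_1,j_2)$ and $(j_4,j_3)$ are wedges of the same type have measure at least $c\alpha^2\beta^2\mu(\Omega)^4/g$. Tuples with a repeated index have measure at most $6d^{-8}$, which is negligible because $gM^4\le d^{6.75}$. The symmetries of (B.1) act transitively on the four positions, so requiring the leader to be $j_1$ loses at most a factor of four. Therefore

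$$\mu^4(\mathcal R)\ge\frac{c\,\alpha^2\beta^2}{g\log^8d}. \tag{B.2}$$

**Concentration.** Define

$$w(i,i')=\mu^2\{(j,j'):(i,j,i',j')\in\mathcal R\},\qquad W=\sum_{p\ne p'}w(J_p,J_{p'}).$$

Every pair $(j,j')$ counted by $W$ is an edge of $\Gamma_J$. By (B.2),

$$\mathbb EW\ge\frac{c\,d^2\alpha^2\beta^2}{g\log^8d}.$$

Two opposite edges of a four-cycle determine the classes of the other two, so $w\le q^2$. If one edge of the cycle is fixed, its two neighbors range over sets of mass at most $2\alpha$ and $2\beta$, and they determine the class of the last edge. So the average of $w$ over either argument is at most $4\alpha\beta q$.

Terms of $W$ with disjoint indices are independent. Consequently,

$$\mathrm{Var}\,W\le C\,(q^2+d\alpha\beta q)\,\mathbb EW .$$

Using $\alpha,\beta\ge1/(16M)$, condition (5.2) and $M\ge d$, we obtain

$$\frac{q^2}{\mathbb EW}\le\frac{Cdq}{\log^4d}=o(1),\qquad\frac{d\alpha\beta q}{\mathbb EW}\le\frac{Cd^2}{M^2\log^4d}=o(1).$$

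By Chebyshev's inequality, $W\ge\mathbb EW/2$ with probability $1-o(1)$.

**Bounding the vertex covers.** Put $\Delta_\alpha=C(d\alpha+\log d)$ and $\Delta_\beta=C(d\beta+\log d)$. By a Chernoff bound, with probability $1-o(1)$, each left endpoint of $\Omega$ meets at most $\Delta_\alpha$ elements of $J$, and each right endpoint meets at most $\Delta_\beta$.

Fix $j\in\Omega$ as the second or the fourth entry of a tuple counted by $W$. In each role there are at most $\Delta_\alpha\Delta_\beta$ choices of $(p,p')$. For each choice, the remaining entry ranges over a set of mass at most $q$. Every vertex cover $X$ of $\Gamma_J$ therefore satisfies $W\le2\Delta_\alpha\Delta_\beta\,q\,\mu(X)$.

The function $\alpha^2/(d\alpha+\log d)$ is increasing in $\alpha$. Since $\alpha\ge1/(16M)$ and $M\ge d$, its value is at least $c/(M^2\log d)$. The same holds for $\beta$. Combining these bounds with (5.2) gives

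$$\mu(X)\ge\frac{c\,d^2\alpha^2\beta^2}{g\,q\,\Delta_\alpha\Delta_\beta\log^8d}\ge\frac{c\,d^2}{gM^4q\log^{10}d}\ge\frac{c\log^2d}{d}.$$

Thus $S$ is confusable. ∎
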